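# Manipulation Costs One Dimension: Least Squares Stackelberg Prediction with Arbitrary Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the least squares Stackelberg prediction game, data providers pay a quadratic cost to alter their features, hoping to bring the prediction close to a private target. The best linear predictor for this game can be computed exactly. We ask what the learner could achieve with a predictor of any form. For data with a positive density, we determine every prediction rule that can be approached in equilibrium. A regression function can be recovered if and only if it is constant along the gradient rays of some convex function with unit gradient. This condition involves neither the price of manipulation nor the targets. Thus every linear model can be recovered with two or more features, and no nonzero linear model can be recovered with one. We also prove two sharp rates. For 1-Lipschitz regression on $n$ Gaussian features, the worst-case excess risk is $\Theta(1/n)$, whereas it is exactly $1$ for linear predictors, and even for continuous ones. When providers may spend effort at most $B$, the optimal excess risk for a linear model is $\Theta(B^{-1/2})$.

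## 1 Introduction

People who are scored by a regression model often have a particular score in mind, and can misreport their features to get closer to it. Bishop et al. [3] model this as a game. The learner commits to a linear predictor, and each data provider then balances the squared distance between the prediction and a target label against the squared size of the misreport. They compute the globally optimal linear predictor from a verified sample, and later work computes it much faster [18, 19, 20].

The optimal linear predictor can nevertheless be poor. When manipulation is cheap, any linear predictor steep enough to carry information about the features also lets providers obtain nearly the prediction they want. This happens even when the true labels are exactly linear in the features. It is therefore natural to ask how much of the loss is forced by the providers, and how much by the restriction to linear predictors.

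A feature of this particular game makes the question tractable. Both terms of the provider's objective are squares, so a best response is a Euclidean projection onto the graph of the predictor. The learner is choosing a set onto which the data will be projected. Hyperplanes turn out to be a weak choice. A distant curved set can spread the providers far apart, making it expensive for one to imitate another. What it cannot do is distinguish providers who lie on the same line of projection. In this sense, manipulation costs one dimension.

We make this precise in four results. Theorem 1 characterises all outcomes that can be approached in equilibrium. Theorem 2 shows that, with two or more features, the learner can multiply the effective cost of manipulation by any factor it likes. As a result, the nonconvex constraint at the centre of all existing algorithms disappears, and the risk of ordinary least squares on clean data can be approached without knowing the targets or the cost. Theorem 3 shows that the unavoidable loss for Lipschitz regression on Gaussian features is of order exactly $1/n$. Finally, these gains require effort from the providers, and Theorem 4 determines how much, up to constants.

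## 2 Related Work

Stackelberg prediction games are due to Brückner and Scheffer [4], and the least squares case to Bishop et al. [3]. Wang et al. reduced the latter to a single conic program [18], and then to least squares on a sphere [19]. Li and Liu [13] analyse the statistical error of that reformulation, and Wei et al. [20] give a recent solver for it. All of these works optimise over linear predictors. The kernel extension in [3] assumes a surjective feature map, and is again a linear game in feature space. To our knowledge, the game has not been studied over general predictors.

The closest work in spirit is that of Trachtenberg and Rosenfeld [17] on nonlinear strategic classification. They show that some decision boundaries can never arise once agents respond, and note that boundary points may be expanded or wiped out. Their agents share one preferred label and move a bounded distance. Ours have private real targets and can be induced to move arbitrarily far, which is the source of our positive results. The conflict between accuracy and the burden on agents was identified for classification by Milli et al. [14].

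In economics, Frankel and Kartik [8] and Ball [2] study linear scoring of agents who want high scores. Kaur et al. [11] study the exclusion of manipulable features from linear predictors. Kartik et al. [10] show that inflated reports can be fully revealing when lying is costly, and Deneckere and Severinov [6] show that many costly signals allow nearly any allocation to be implemented. Our constructions also use inflated reports. However, the number of features is fixed, every feature carries private information, and we determine exactly which rules survive.

Several of our tools are borrowed. The convexity in Lemma 1 is due to Asplund [1], and its volume estimate follows McCann's displacement interpolation [12]. Decompositions into rays are standard in optimal transport [5, 7]. Implementing monotone rules through payments is classical [15], as is replacing payments by wasted effort [9].

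## 3 Model

As in [3], a provider draws $(x,y,z)$ from a distribution $\mathcal D$ with finite second moments. Here $x\in\mathbb R^n$ is the input, $y$ is the true label and $z$ is the target label. We call $t=(x,z)$ the provider's *type*. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\mathcal D)$.

A *predictor* is any function $f:\mathbb R^n\to\mathbb R$ with a closed graph. This includes all continuous functions, and ensures that the provider has a best response

$$x^*\in\operatorname*{argmin}_{\xi}\ (f(\xi)-z)^2+\gamma|\xi-x|^2,$$

where $\gamma>0$. The *outcome* of $f$ is $g_f(t)=f(x^*)$, and its *effort* is $B(f)=\gamma\,\mathbb E|x^*-x|^2$. The learner's risk is

$$\mathbb E(g_f-y)^2=\big\|g_f-\mathbb E[y\mid t]\big\|^2+\mathbb E\operatorname{Var}(y\mid t).$$

The first term is the excess risk. We call $g\in L^2(\mathcal D)$ *attainable* if $\inf_f\|g_f-g\|=0$. Errors and efforts are always evaluated at the least favourable best response, so our upper bounds do not depend on how ties are broken. The attainable functions form a closed set, and the optimal excess risk is the squared distance from $\mathbb E[y\mid t]$ to this set.

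The linear predictor $w$ has outcome [3]

$$\ell_{w,\gamma}(t)=\frac{\gamma\,w\cdot x+|w|^2z}{\gamma+|w|^2}.$$

This has the form $a\cdot x+bz$ with

$$|a|^2=\gamma\, b(1-b). \tag{1}$$

Up to an affine change of variables, (1) is the sphere of Wang et al. [19].

Replacing $x$ by $\sqrt\gamma\,x$ reduces the game to $\gamma=1$. We use this normalisation whenever $\gamma$ is not displayed.

## 4 Preliminaries

Our plan is to replace predictors by arbitrary closed sets, and then to study sequences of such sets. A sequence either stays near the data or escapes to infinity. The next two subsections provide the tools for these two cases.

### 4.1 Nearest Points

A *menu* is a nonempty closed set $S\subset\mathbb R^{n+1}$ of pairs $(\xi,p)$, each consisting of a report and a prediction. The provider picks a pair minimising $(p-z)^2+\gamma|\xi-x|^2$. For $\gamma=1$ this is a point of $S$ nearest to $t$. Let $d_S(t)$ be the distance to $S$, and let $P_S=(\xi_S,g_S)$ be a Borel choice of nearest point. Error and effort are defined as for predictors. The triangle inequality gives

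$$d_S(0)\le|P_S(t)|\le d_S(0)+2|t|. \tag{2}$$

**Lemma 1.** *Let $S$ be a menu.*

*(i) The function $u_S(t)=(|t|^2-d_S(t)^2)/2$ is convex, and every nearest point to $t$ is a subgradient at $t$. Hence nearest points are unique almost everywhere, $P_S$ is a monotone map, and $g_S$ is nondecreasing in $z$.*

*(ii) For smooth, compactly supported $\psi\ge0$, the matrix $M_{ij}=-\int (P_S)_i\,\partial_j\psi\,dt$ is symmetric and positive semidefinite.*

*(iii) For $0<\tau<1$, let $\Phi_\tau(t)=t+\tau(P_S(t)-t)$. Then $P_S\circ\Phi_\tau=P_S$, and every Borel $F\ge0$ satisfies*

$$\int F\circ\Phi_\tau\,dt\le(1-\tau)^{-(n+1)}\int F\,dt.$$

*Proof.* Part (i) follows from $u_S(t)=\max_{s\in S}(s\cdot t-|s|^2/2)$. For (ii), $M$ is the Hessian at zero of the smooth convex function $s\mapsto\int u_S(t+s)\psi(t)\,dt$.

For (iii), consider the closed balls centred at $\Phi_\tau(t)$ and at $t$ whose boundaries pass through $P_S(t)$. Apart from $P_S(t)$, the first lies in the interior of the second. So $P_S(t)$ is the only nearest point to $\Phi_\tau(t)$. Monotonicity gives $|\Phi_\tau(t)-\Phi_\tau(t')|\ge(1-\tau)|t-t'|$. The inverse of $\Phi_\tau$ is therefore Lipschitz, and increases volumes by at most $(1-\tau)^{-(n+1)}$. $\square$

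Part (iii) is unaffected by rescaling $x$, so it holds for every $\gamma$.

### 4.2 Convex Functions with Unit Gradient

We use three standard facts about finite convex functions [16, Theorems 10.9, 24.5 and 25.5]. A locally uniformly bounded sequence has a locally uniformly convergent subsequence. If $h_k\to h$ and $h$ is differentiable at $x$, then any subgradients of $h_k$ at $x$ converge to $\nabla h(x)$. The gradient exists almost everywhere and is continuous on the set where it exists.

Call $h:\mathbb R^n\to\mathbb R$ *eikonal* if it is convex and $|\nabla h|=1$ almost everywhere. Such a function is 1-Lipschitz, and $|\nabla h|=1$ wherever the gradient exists. At those points define

$$T_r(x)=x+r\nabla h(x),\qquad r>0.$$

Any subgradient $v$ at $T_r(x)$ has $|v|\le1$, and monotonicity gives $v\cdot\nabla h(x)\ge1$. Hence $v=\nabla h(x)$, so the gradient lines of $h$ are straight rays. Monotonicity also shows that $T_r$ does not decrease distances, so $\int F\circ T_r\le\int F$ for $F\ge0$.

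**Definition 1.** A Borel function $g(x,z)$ is *ruled* if it is nondecreasing in $z$ and there is an eikonal $h$ such that, for every $r>0$,

$$g(T_r(x),z)=g(x,z)\quad\text{for almost every }(x,z).$$

The class of ruled functions is invariant under rescaling $x$. Taking $h(x)=v\cdot x$ for a unit vector $v$ gives the functions that ignore the direction $v$. Taking $h(x)=|x|$ gives the functions invariant under positive scaling of $x$. Taking $h(x)=\max_ix_i$ gives, for example, the second largest feature.

## 5 Problem Reformulation

We first show that the learner may as well choose a menu. Write $S_k\to S$ if $d_{S_k}\to d_S$ pointwise. Distance functions are 1-Lipschitz, so this convergence is locally uniform and is metrisable.

**Lemma 2.** *(i) If $S_k\to S$ and $t_k\to t$, every limit point of $P_{S_k}(t_k)$ is a point of $S$ nearest to $t$. Moreover $\limsup\|g_{S_k}-g\|\le\|g_S-g\|$ for every $g\in L^2(\mathcal D)$, and $\limsup B(S_k)\le B(S)$.*

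*(ii) If $d_{S_k}(0)$ is bounded, a subsequence of $S_k$ converges to a menu.*

*(iii) Every menu is a limit of graphs of predictors.*

*Proof.* (i) A limit point $s$ has $d_S(s)=0$ and $|s-t|=d_S(t)$. The two inequalities follow from the reverse Fatou lemma, with domination supplied by (2).

(ii) By Arzelà–Ascoli, a subsequence of $d_{S_k}$ converges to a 1-Lipschitz function $d$. Put $S=\{d=0\}$. Limit points of $P_{S_k}(t)$ lie in $S$ at distance $d(t)$ from $t$, so $S$ is nonempty and $d_S\le d$. The Lipschitz property gives $d\le d_S$.

(iii) A menu is a limit of its finite subsets. After a small perturbation, a finite menu $\{(\xi_j,p_j)\}$ has distinct $\xi_j$. Put $f(\xi_j)=p_j$, and $f(\xi)=K+1/\min_j|\xi-\xi_j|$ elsewhere. The graph of $f$ is closed, and converges to the finite menu as $K\to\infty$. $\square$

Thus $g$ is attainable exactly when $\inf_S\|g_S-g\|=0$. One can think of a menu as a predictor which refuses most reports. Part (iii) says that refusal can be simulated by extreme predictions.

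We will also need two restrictions on limiting outcomes.

**Lemma 3.** *Let $f_k$ be predictors with outcomes $g_k$ under bounded cost parameters $\gamma_k$. Put $R_k=\min_\xi(\gamma_k|\xi|^2+f_k(\xi)^2)^{1/2}$.*

*(i) If $R_k$ is bounded and $\gamma_k\to0$, a subsequence of $g_k$ converges almost everywhere to a function of $z$ alone.*

*(ii) If $R_k\to\infty$ and every $f_k$ is continuous, then along a subsequence either $\limsup g_k(t)\le z$ for all $t$, or $\liminf g_k(t)\ge z$ for all $t$.*

*Proof.* (i) We have $g_k(x,z)=g_{S_k}(\sqrt{\gamma_k}\,x,z)$, where $S_k$ is the rescaled graph and $d_{S_k}(0)=R_k$. Along a subsequence $S_k\to S$. Every limit point of $g_k(x,z)$ is then the last coordinate of a point of $S$ nearest to $(0,z)$. By monotonicity, this coordinate is unique for all but countably many $z$.

(ii) We have $|f_k(x)|\ge R_k-\sqrt{\gamma_k}|x|$. By continuity, $f_k$ has constant sign on balls whose radii tend to infinity. So a subsequence tends to $-\infty$ everywhere or to $+\infty$ everywhere. If $f_k(x)<z$, then $g_k(t)\le z$, since otherwise a point between $x$ and $x^*$ would yield exactly $z$ at lower cost. The other case is symmetric. $\square$

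## 6 Solving the Unrestricted Game

### 6.1 The Attainable Outcomes

**Assumption 1.** *The type $t$ has a density which is positive almost everywhere on $\mathbb R^{n+1}$.*

**Theorem 1.** *Under Assumption 1, a function $g\in L^2(\mathcal D)$ is attainable if and only if it agrees almost everywhere with the outcome of a single menu or with a ruled function.*

*Proof of necessity.* Choose menus $S_k$ whose outcomes $g_k$ converge to $g$ almost everywhere, and put $R_k=d_{S_k}(0)$. If $R_k$ has a bounded subsequence, Lemmas 1(i) and 2 give $g=g_S$ almost everywhere for some menu $S$.

Suppose instead that $R_k\to\infty$. Each $g_k$ is nondecreasing in $z$, so $g$ is too after modification on a null set. By (2), the convex functions $(u_{S_k}-u_{S_k}(0))/R_k$ are locally uniformly Lipschitz. Pass to a subsequence converging to a convex function $H$. Then

$$P_{S_k}(t)/R_k\to\nabla H(t)\quad\text{almost everywhere}.$$

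By (2), the limit is a unit vector. Its last coordinate is $\lim g_k/R_k=0$. Hence $H(x,z)=h(x)$ for an eikonal $h$.

Fix $r>0$, and let $\Phi_k$ be the map of Lemma 1(iii) for $S_k$ with $\tau=r/R_k$. Then $\Phi_k(t)\to\Phi(t):=(T_r(x),z)$ almost everywhere. Put $F_k=\arctan g_k$ and $F=\arctan g$. Given a ball $U$, the maps $\Phi$ and $\Phi_k$ send $U$ into one fixed ball $U'$ for large $k$. Since $F_k=F_k\circ\Phi_k$, Lemma 1(iii) gives, for large $k$,

$$\int_U|F_k-F\circ\Phi_k|\le2\int_{U'}|F_k-F|\longrightarrow0.$$

Also $\int_U|F\circ\Phi_k-F\circ\Phi|\to0$. Indeed, this holds for bounded continuous functions by dominated convergence. It extends to $F$ by approximation in $L^1(U')$, because $\Phi_k$ and $\Phi$ satisfy a common volume bound. Hence $F=F\circ\Phi$ almost everywhere, and $g$ is ruled.

*Proof of sufficiency.* Outcomes of menus are attainable by Lemma 2. We treat ruled functions in three steps.

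A *diagram* is a finite family of affine functions $\lambda_j(x)=\omega_j\cdot x+c_j$ with distinct unit vectors $\omega_j$. Its $j$th *cell* is the set where $\lambda_j$ is the unique maximum. The cells cover almost all of $\mathbb R^n$.

*Step 1: if $g(x,z)=G_j(z)$ on the $j$th cell of a diagram, with every $G_j$ bounded and nondecreasing, then $g$ is attainable.*

By approximation, we may assume that $G_j$ is a step function with finitely many values $p_1<p_2<\cdots$ and jumps $z_1<z_2<\cdots$. Choose tolls $\sigma_j(p_i)$ recursively so that

$$(p_{i+1}-z_i)^2+\sigma_j(p_{i+1})=(p_i-z_i)^2+\sigma_j(p_i).$$

With $z$ in place of $z_i$, the left side minus the right side is $2(p_{i+1}-p_i)(z_i-z)$. So, away from the jumps, $G_j(z)$ is the unique minimiser of $(p-z)^2+\sigma_j(p)$ among these values.

For every $j$ and every value $p$ of $G_j$, offer the pair

$$\Big(\big(R-c_j+\tfrac{\sigma_j(p)}{2R}\big)\omega_j,\ p\Big).$$

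Its squared distance from a fixed type $t$ is

$$R^2+|x|^2-2R\lambda_j(x)+\big(c_j^2+2c_j\,\omega_j\cdot x\big)+(p-z)^2+\sigma_j(p)+O(1/R).$$

For almost every $t$ and all large $R$, the provider therefore selects the index $j$ of its own cell, and then $p=G_j(z)$. The outcomes are uniformly bounded, so they converge in $L^2(\mathcal D)$.

*Step 2: diagrams can identify rays.*

For an eikonal $h$, put $\Lambda_h(x)=(\omega,\ x-(\omega\cdot x)\omega)$, where $\omega=\nabla h(x)$. This records the oriented line containing the ray through $x$. We claim that, under standard Gaussian measure, $\Lambda_h$ is a limit in probability of maps $\Lambda_k$, each constant on the cells of some diagram.

First let $h=\max_j\lambda_j$ for a diagram. Choose finite sets $N_j\subset\omega_j^\perp$. For $q\in N_j$, put

$$\lambda_{j,q}(x)=\frac{\omega_j+\delta q}{|\omega_j+\delta q|}\cdot x+c_j-\frac{\delta|q|^2}{2}
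=\lambda_j(x)+\delta\Big(q\cdot x-\frac{|q|^2}2\Big)+O(\delta^2).$$

For small $\delta>0$ these functions form a diagram. As $\delta\to0$, almost every $x$ eventually lies in the cell $(j,q)$ for which $j$ maximises $\lambda_j(x)$ and $q$ is the point of $N_j$ nearest to $x-(\omega_j\cdot x)\omega_j$. Assign the value $(\omega_j,q)$ to this cell. Letting each $N_j$ increase to a dense subset of $\omega_j^\perp$ proves the claim for this $h$.

For general $h$, let $h_k$ be the maximum of its tangent planes at the first $k$ terms of a dense sequence of differentiability points. These planes form a diagram once repetitions are removed, and $h_k\to h$. Hence $\Lambda_{h_k}\to\Lambda_h$ almost everywhere, and a diagonal argument proves the claim.

*Step 3: averaging over cells.*

Let $g$ be ruled with respect to $h$. Truncation preserves this property, so we may assume that $g$ is bounded. Put

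$$G(\omega,q,z)=\limsup_{i\to\infty}\int_i^{i+1}g(q+r\omega,z)\,dr.$$

By Fubini's theorem, for almost every $(x,z)$ we have $g(T_r(x),z)=g(x,z)$ for almost every $r>0$. Thus $g(x,z)=G(\Lambda_h(x),z)$ almost everywhere.

Define $g_k(\cdot,z)$ by taking the Gaussian average of $g(\cdot,z)$ over each cell of the $k$th diagram from Step 2. Each $g_k$ is attainable by Step 1. In the Gaussian $L^2$ norm $\|\cdot\|_*$, it is the best approximation to $g$ by a function of the cell and of $z$. So every bounded continuous $G'$ satisfies

$$\limsup_k\|g-g_k\|_*\le\lim_k\|g-G'(\Lambda_k,z)\|_*=\|(G-G')(\Lambda_h,z)\|_*.$$

The right side can be made arbitrarily small. Hence $g_k\to g$ in probability under the Gaussian measure, and therefore under $\mathcal D$. Boundedness gives convergence in $L^2(\mathcal D)$. $\square$

The learner usually wants an outcome that depends on the true features and not on the target. In that case the first alternative in Theorem 1 disappears.

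**Corollary 1.** *Under Assumption 1, a function $m(x)$ in $L^2(\mathcal D)$ is attainable if and only if it is ruled. It is attainable by continuous predictors only if it is constant.*

*Proof.* Suppose $m=g_S$ almost everywhere. In Lemma 1(ii) we then have $M_{zz}=0$, so the whole last row of $M$ vanishes. Thus $\int m\,\partial_i\psi=0$ for all $i$ and $\psi$, and $m$ is constant. Constants are ruled, which proves the first claim.

For continuous predictors, this also settles the case in which $R_k$ has a bounded subsequence. Otherwise Lemma 3(ii) gives $m(x)\le z$ almost everywhere or $m(x)\ge z$ almost everywhere. Both are impossible. $\square$

So the recoverable regression functions are the same for every $\gamma$ and every distribution satisfying Assumption 1. For $n=1$, the derivative of an eikonal function changes sign at most once, and the recoverable functions are the step functions with at most one jump. For $n\ge2$, they include all linear functions. The function $|x|$ is never recoverable, since it tends to infinity along every ray.

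### 6.2 Linear Models

For linear models there is an explicit construction which needs no density. Let $n\ge2$, $w\ne0$ and $\theta=|w|$. Choose orthonormal coordinates in which $w\cdot x=\theta x_1$. For $\mu,\rho>0$, define the *cylinder menu*

$$S_{w,\mu,\rho}=\big\{(\xi,\ w\cdot\xi/\mu):\ \xi_1^2+(\xi_2+\rho)^2=\mu^2\rho^2\big\}.$$

This is a linear predictor which accepts reports only on a cylinder. The data lie at distance about $\rho$ from the axis, so projection onto the cylinder magnifies differences in $x_1$ by about $\mu$.

**Theorem 2.** *Let $W=|x_1|+|x_2|+|z|/\theta$. For every $\gamma>0$, every type and every best response, the outcome $g$ of $S_{w,\mu,\rho}$ satisfies*

$$|g(t)-\ell_{w,\mu\gamma}(t)|\le5\theta W\min\{1,\,4W/\rho\}. \tag{3}$$

*Consequently, for $n\ge2$ and every $\mathcal D$ and $\gamma$, all functions $a\cdot x+bz$ with $a\in\mathbb R^n$ and $0\le b\le1$ are attainable.*

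*Proof.* The provider leaves $x_3,\dots,x_n$ unchanged. Write $\xi_1=\mu s$ and $\xi_2+\rho=\pm\mu\sqrt{\rho^2-s^2}$, where $|s|\le\rho$. The prediction is $\theta s$. Put $s_0=\ell_{w,\mu\gamma}(t)/\theta$. This is a convex combination of $x_1$ and $z/\theta$, so $|s_0|\le W$. If $W>\rho/4$, then $|s-s_0|\le\rho+W\le5W$, as required.

Suppose $W\le\rho/4$. Then $x_2+\rho>0$, so the positive sign is optimal. Up to a constant, the provider minimises

$$A(s)+(\theta s-z)^2,\qquad A(s)=-2\mu\gamma\Big(x_1s+(x_2+\rho)\sqrt{\rho^2-s^2}\Big). \tag{4}$$

The function $A$ is strictly convex with infinite slope at $\pm\rho$. The minimiser is therefore interior, and satisfies

$$s=\frac{\mu\gamma x_1+\theta z}{\mu\gamma\kappa+\theta^2},\qquad\kappa=\frac{x_2+\rho}{\sqrt{\rho^2-s^2}}.$$

Setting $\kappa=1$ in the first formula gives $s_0$. Since $\kappa\ge3/4$, we have $|s|\le4W/3\le\rho/3$. Hence

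$$|\kappa-1|\le\frac{|x_2|+s^2/\rho}{\sqrt{\rho^2-s^2}}\le\frac{2W}\rho,\qquad|s-s_0|\le\frac{|s_0||\kappa-1|}{\kappa}\le\frac{3W^2}\rho.$$

This proves (3). Letting $\rho\to\infty$ and using dominated convergence, we see that $\ell_{w,\mu\gamma}$ is attainable. For $a\ne0$ and $0<b<1$, the choices

$$w=\frac a{1-b},\qquad\mu=\frac{|a|^2}{\gamma b(1-b)}$$

give $\ell_{w,\mu\gamma}=a\cdot x+bz$. The remaining cases follow by taking limits. $\square$

Theorem 2 applies to the empirical distribution of a verified sample. Existing algorithms minimise $|Xa+b\mathbf z-\mathbf y|^2$ subject to (1). Cylinder menus approach the minimum of the same objective subject only to $0\le b\le1$. This is a convex problem whose feasible set contains the surface (1). The choice $b=0$ gives Algorithm 1, which uses neither the targets nor $\gamma$.

> **Algorithm 1** Cylinder regression
>
> **Input:** data matrix $X$ with $n\ge2$ columns, true labels $\mathbf y$, scale $\rho$
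>
> Compute an ordinary least squares solution $w$
>
> **if** $w=0$ **then return** the zero predictor
>
> **return** $S_{w,\rho,\rho}$

By (3), its outcome satisfies

$$|g(t)-w\cdot x|\le5\theta W\min\{1,4W/\rho\}+\frac{\theta^2|z-w\cdot x|}{\rho\gamma}. \tag{5}$$

As $\rho\to\infty$, its risk on manipulated data therefore tends to the risk of $w$ on clean data.

Corollary 1 shows that discontinuity is needed in general. However, in each experiment of [3] the providers all push in the same direction, and then a polynomial suffices.

**Corollary 2.** *Let $n\ge2$, and suppose that $z\ge y$ almost surely or $z\le y$ almost surely. For every $w$ and $\gamma$, the infimum of the risk over polynomials of degree at most four is at most $\mathbb E(w\cdot x-y)^2$.*

*Proof.* We may assume that $w\neq0$ and, by symmetry, that $z\ge y$. Put

$$f_K(\xi)=w\cdot\xi/\mu-K\big(\xi_1^2+(\xi_2+\rho)^2-\mu^2\rho^2\big)^2.$$

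Let $S^\downarrow$ consist of the pairs $(\xi,p)$ with $\xi$ on the cylinder and $p\le w\cdot\xi/\mu$. As $K\to\infty$, every limit of points of the graphs of $f_K$ lies in $S^\downarrow$. By the intermediate value theorem, every point of $S^\downarrow$ is such a limit. Hence the graphs converge to $S^\downarrow$.

Facing $S^\downarrow$, a provider who picks $s$ receives $\min\{\theta s,z\}$. If $W\le\rho/4$, it picks the minimiser $s^*$ of $A(s)+(z-\theta s)_+^2$. When $\theta s^*<z$, this point also minimises (4). Otherwise $s^*$ minimises $A$, so the minimiser of (4) lies between $z/\theta$ and $s^*$. In both cases the outcome is $\min\{g,z\}$, where $g$ is the outcome of the cylinder menu. If $W>\rho/4$, we still have $|s-s_0|\le5W$.

Thus (3) holds for $S^\downarrow$ with $\min\{\ell_{w,\mu\gamma},z\}$ in place of $\ell_{w,\mu\gamma}$. Taking $\mu=\rho\to\infty$ and applying Lemma 2(i), quartics attain $\min\{w\cdot x,z\}$. Since $z\ge y$, this is at least as close to $y$ as $w\cdot x$ is. $\square$

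## 7 Quantitative Evaluation

We now measure how much accuracy the learner must give up, and how much effort the providers must spend.

### 7.1 The Loss in Accuracy

The simplest ruled functions are attainable under any distribution.

**Lemma 4.** *Let $v$ be a unit vector, and let $\Pi$ be the projection onto $v^\perp$. For every $\mathcal D$, every function $m(\Pi x)$ in $L^2(\mathcal D)$ is attainable.*

*Proof.* By approximation, take $m$ bounded and continuous. Offer the menu $\{(R\omega-\rho v,\ m(\rho\Pi\omega)):|\omega|=1\}$. The provider minimises

$$-2R\,\omega\cdot(x+\rho v)+\big(m(\rho\Pi\omega)-z\big)^2.$$

If $x\ne-\rho v$, every minimiser tends to $(x+\rho v)/|x+\rho v|$ as $R\to\infty$. The outcome tends to $m(\rho\Pi x/|x+\rho v|)$. As $\rho\to\infty$, this tends to $m(\Pi x)$, while $\Pr(x=-\rho v)\to0$. Bounded convergence completes the proof. $\square$

If the inputs lie in a hyperplane, as they do after one-hot encoding, then every square-integrable function of $x$ is attainable. For nondegenerate inputs, the lost dimension has the following cost.

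**Theorem 3.** *Define*

$$\mathcal P_n=\sup_{\gamma,\,m,\,\mathcal D}\ \inf_f\|g_f-m\|^2,$$

*where $\gamma>0$, the function $m:\mathbb R^n\to\mathbb R$ is 1-Lipschitz, and $x\sim N(0,I_n)$ under $\mathcal D$. There is an absolute constant $c>0$ such that*

$$c/n\le\mathcal P_n\le1/n.$$

*If $f$ is restricted to affine predictors, or to continuous predictors, the supremum equals $1$ for every $n$.*

*Proof.* *Upper bound.* Some coordinate $i$ has $\mathbb E(\partial_im)^2\le1/n$. The average of $m$ over $x_i$ is attainable by Lemma 4. By the Gaussian Poincaré inequality, its squared distance from $m$ is at most $\mathbb E(\partial_im)^2$.

For the rest of the proof, let $t$ be standard Gaussian with density $\varphi$. Let $\gamma_k\to0$, and let $f_k$ be any predictors. It suffices to bound their errors from below along a subsequence.

*Continuous predictors.* The constant predictor $\mathbb Em$ always has error $\operatorname{Var}m\le1$. Conversely, take $m=x_1$ and continuous $f_k$. If $R_k$ is bounded, Lemma 3(i) and Fatou's lemma bound the limiting error below by $\operatorname{Var}x_1=1$. If $R_k\to\infty$, Lemma 3(ii) bounds it below by $\mathbb E(x_1-z)_+^2=1$.

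*Lower bound.* Take $m=|x|$. Cauchy–Schwarz and the identity $\mathbb E|x|^3=(n+1)\mathbb E|x|$ give

$$\operatorname{Var}|x|\ge\frac{\operatorname{Cov}(|x|,|x|^2)^2}{\operatorname{Var}|x|^2}=\frac{(\mathbb E|x|)^2}{2n}\ge\frac1\pi.$$

We may assume that $\|g_k-m\|^2\le1/4$. Lemma 3(i) and Fatou's lemma then force $R_k\to\infty$.

Let $\Delta(t)=|x^*-x|$. The provider's loss $\gamma_k\Delta^2+(g_k-z)^2$ tends to infinity for every $t$, while $g_k-z$ is bounded in $L^2$. Hence $\Delta\to\infty$ in probability. By Chebyshev's inequality, for large $k$ the set

$$E=\big\{t:\ |x|\le2\sqrt n,\ \ |z|\le3,\ \ \Delta\ge16(n+1)+8|g_k-z|\big\}$$

has probability at least $1/2$. Fix such a $k$, and put $\eta=g_k-m$.

We move each type in $E$ a short way towards its best response. Put $\alpha(t)=x\cdot(x^*-x)/\Delta$. For $t\in E$, choose $\tau$ to be the integer power of two for which $r=\tau\Delta$ satisfies

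$$r\in[4,8)\ \text{ if }|\alpha|\le1,\qquad r\in\Big[\frac1{2|\alpha|},\frac1{|\alpha|}\Big)\ \text{ otherwise}.$$

Then $\tau\le1/(2n+2)$. Let $t'=(x',z')=\Phi_\tau(t)$. We have $|z'-z|\le1$ and $|x'|^2-|x|^2=r(2\alpha+r)$. In both cases, the latter has absolute value in $[1/2,80]$. The types $t$ and $t'$ receive the same prediction, and $|x|+|x'|\le12\sqrt n$. Therefore

$$|\eta(t)-\eta(t')|\ge\frac1{24\sqrt n},\qquad\varphi(t)\le e^{44}\varphi(t'). \tag{6}$$

It remains to check that few values of $\tau$ can lead to the same $t'$. Put $Q=\Delta(1+|\alpha|)$, with $Q=0$ where $\Delta=0$. Our choice gives $\tau Q(t)\in[1/2,16]$. Since $\Delta(t')=(1-\tau)\Delta(t)$ and $\alpha(t')=\alpha(t)+r$, we have $\tau Q(t')\in J:=[1/36,144]$. For a given $t'$, at most 13 powers of two satisfy this. As $(1-\tau)^{-(n+1)}\le2$, Lemma 1(iii) yields

$$\int_E\eta(t')^2\varphi(t)\,dt\le e^{44}\sum_\tau\int\big(\eta^2\varphi\,\mathbf 1_{\tau Q\in J}\big)\circ\Phi_\tau\,dt\le26e^{44}\|\eta\|^2,$$

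where the sum runs over powers of two not exceeding $1/(2n+2)$. Squaring the first inequality in (6) and integrating over $E$ gives

$$\frac1{1152\,n}\le(2+52e^{44})\|\eta\|^2.\qquad\square$$

We have made no attempt to optimise $c$. In the worst case, no continuous predictor improves on a constant, while the loss of the best general predictor vanishes as the number of features grows.

### 7.2 The Effort of the Providers

Algorithm 1 becomes accurate by sending providers far away. We now show that no predictor achieves the same accuracy with effort of a smaller order.

**Theorem 4.** *Let $n\ge2$ and $w\ne0$. Suppose that $t$ has finite fourth moments and a density bounded away from zero on some ball. There are constants $c,C>0$, depending on $\mathcal D$, $w$ and $\gamma$, such that for all $B\ge1$,*

$$\frac c{\sqrt B}\le\inf_{f:\,B(f)\le B}\|g_f-w\cdot x\|^2\le\frac C{\sqrt B}.$$

*Proof.* *Upper bound.* By (5), the menu $S_{w,\rho,\rho}$ has squared error $O(\rho^{-2})$. Each provider moves at most $\rho^2+\rho+|x|$, so the effort is $O(\rho^4)$ for $\rho\ge1$. Lemma 2 transfers these bounds to a predictor, which handles large $B$. For bounded $B$, use the zero predictor.

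*Lower bound.* Take $\gamma=1$ and $w\cdot x=\theta x_1$. Let $S$ be the graph of a predictor with effort at most $B$. Put

$$R=d_S(0),\qquad\eta=g_S-\theta x_1,\qquad\varepsilon=\|\eta\|.$$

We may assume that $\varepsilon$ is smaller than a suitable constant. Let $U'$ be a ball on which the density is bounded away from zero, so that $\int_{U'}|\eta|\le C\varepsilon$. Let $U$ be the concentric ball of half the radius. Write $\xi_1$ for the first coordinate of $P_S$.

We first show that providers cannot move far in the direction $w$. Since $d_S(t)\le R+|t|$, there is a $\tau$ with $c/(1+R)\le\tau\le1/2$ such that $\Phi_\tau(U)\subset U'$. The prediction is unchanged by $\Phi_\tau$, so

$$\eta(t)-\eta(\Phi_\tau(t))=\theta\tau(\xi_1-x_1).$$

Lemma 1(iii) therefore gives

$$\int_U|\xi_1-x_1|\,dt\le C(1+R)\varepsilon. \tag{7}$$

On the other hand, an outcome which responds to $x_1$ but not to $z$ requires a large movement in that direction. Fix a smooth $\psi\ge0$ supported in $U$ with integral one. The matrix of Lemma 1(ii) has

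$$M_{z1}=\theta+O(\varepsilon),\qquad M_{zz}=O(\varepsilon),\qquad M_{11}\le C\big(1+(1+R)\varepsilon\big),$$

where the last bound uses (7). Positive semidefiniteness gives $M_{z1}^2\le M_{11}M_{zz}$, and hence

$$\theta^2/4\le C\varepsilon+C(1+R)\varepsilon^2.$$

As $\varepsilon$ is small, $\varepsilon^2\ge c/(1+R)$. Finally, $R\le|P_S(t)|\le|x|+|\xi_S-x|+|g_S|$ for every $t$. Taking $L^2$ norms gives $R\le\sqrt B+C$. $\square$

Thus excess risk $\delta$ requires effort of order $\delta^{-2}$, and the cylinder menus of Algorithm 1 achieve this order.

## 8 Conclusions and Future Work

Much of the loss in the least squares Stackelberg prediction game comes from the restriction to linear predictors. Once that restriction is lifted, the learner need only give up one direction at each point of feature space, and may choose those directions to be the gradient of any eikonal function. For linear models with at least two features nothing is lost. For Lipschitz models on Gaussian features, the worst-case loss is of order $1/n$.

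Our results describe what can be approached in equilibrium. Beyond linear models, they do not give an efficient way to find the best attainable outcome. They also show that some restriction is needed for learning. For $n\ge2$, Lemma 4 fits any sample with distinct inputs arbitrarily well, by taking $v$ not parallel to the difference of any two inputs. Finding tractable classes of eikonal functions, and determining the sharp constants in Theorems 3 and 4, remain open.

## 9 Broader Impact

The predictors constructed here obtain accuracy by making everyone misreport, including providers who would be content with an accurate prediction. This is possible because the model of [3] gives providers no way to opt out and does not charge the learner for their effort. Theorem 4 shows that a large burden is unavoidable at high accuracy. Comparisons of learners in this game should therefore report provider effort alongside prediction error.
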